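# On spontaneous symmetry breaking in the generalized principle of indifference

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaMont and Wiggins define an objective prior by requiring a statistical Gibbs entropy to vanish at every parameter value. In location and scale models they solve this condition with a prior that shares the symmetry of the model. We ask whether the condition forces that symmetry, using the finite-difference entropy from which their exact priors are computed. In many models it does not. For the uniform distribution with unknown end point, we find all solutions at every sample size $N$. They are the orbits of a planar Hamiltonian system, and all but one oscillate periodically in the logarithm of the parameter. For any given dataset they realize every evidence between zero and the maximum likelihood. For the exponential model, the condition reduces to the Lotka–Volterra equations. A continuum of cycles comes from positive priors, but, point masses aside, the largest resulting change in log-evidence is $\exp[-(\pi/2+o(1))\sqrt N]$. Finally, a bifurcation theorem gives infinitely many symmetry-breaking solutions, at every $N$, for each Gamma model of known shape. It also covers location families whose density is bounded, is positive on a bounded interval and zero elsewhere, and has a Fourier transform with power-law decay.

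## I. Introduction

In the correspondence between thermodynamics and inference, sample size plays the role of inverse temperature and the evidence is a partition function. LaMont and Wiggins [1], building on Ref. [2], interpret the resulting Gibbs entropy as a count of the distributions consistent with the data. Their *generalized principle of indifference* (GPI) selects a prior by setting this entropy to zero throughout the parameter space. The condition fixes the normalization of an improper prior as well as its shape, which allows different models to be compared.

### A. Does indifference select a prior?

The exact priors of Ref. [1] are found in two steps. Symmetry and dimensional analysis supply the shape, and the GPI supplies the constant. This procedure produces a solution. To conclude that a solution *must* be symmetric, one also needs uniqueness.

Thermodynamics suggests caution here. A liquid and a crystal obey the same translation-invariant laws, but only the liquid is translation invariant. Can an objective prior crystallize? If it can, does the resulting inference change?

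### B. Broken symmetry

Such priors exist in several of the models tabulated in Ref. [1]. They are smooth and positive, and they satisfy the GPI exactly at every parameter value. Their effect on inference depends sharply on the model (Table I).

| Model | Symmetry-breaking GPI priors | Effect on the log-evidence |
|---|---|---|
| Uniform, unknown end point | Two-parameter log-periodic family; complete classification | Unbounded at every $N$ |
| Exponential | Small Lotka–Volterra cycles (and point masses) | For cycles, largest effect is $e^{-(\pi/2+o(1))\sqrt N}$ |
| Gamma with known shape; normal with known mean | Infinitely many, log-periodic | Not estimated here |
| Compactly supported location families of Corollary 2 | Infinitely many, periodic | Not estimated here |
| Normal with known variance | No periodic ones | — |

*Table I. Summary of results. All parameters are one-dimensional.*

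### C. Outline

Sec. II states the GPI condition. Secs. III A and III B treat the uniform and exponential models, Sec. III C gives the general bifurcation theorem, and Sec. III D explains why the normal mean is an exception. Sec. IV discusses the consequences and earlier work. The proofs of the theorems and corollaries are in the appendices.

## II. Methods

### A. The GPI condition

Fix a sample size $N\ge1$ and write $n=N+1$. A *prior* $w$ is a nonzero positive measure on the parameter space, not necessarily normalizable. The evidence for $M$ independent observations is

$$Z_M=\int\prod_{i=1}^M q(x_i|\theta)\,w(d\theta).$$

We consider priors for which $\log Z_N$ and $\log Z_n$ are integrable under every $\theta$. The finite-difference Gibbs entropy is

$$\overline S(\theta)=n\,\mathbb E_\theta\log Z_N-N\,\mathbb E_\theta\log Z_n. \tag{1}$$

We call $w$ an *exact GPI prior* if $\overline S\equiv0$. This is the equation solved in the appendix of Ref. [1] to obtain its table of exact priors. Every exact GPI prior also attains the optimum in the minimax formulation given there.

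### B. Notation

A one-to-one transformation of the observations adds a term proportional to $M$ to $\mathbb E_\theta\log Z_M$, and this term cancels in Eq. (1). A scale family can therefore be treated as a location family in logarithmic variables.

We write $D=t\,d/dt$. Angle brackets denote the mean over one period.

## III. Results

### A. The uniform model

*Model:* The observations are uniform on $[0,L]$. The evidence depends on $t=\max_i x_i$:

$$Z_M(t)=\int_{[t,\infty)}L^{-M}\,w(dL).$$

Define $r(t)$ and $s(t)$ by

$$r=\frac{tZ_n}{Z_N},\qquad Z_N=\Big(\frac rt\Big)^Ne^{-s}. \tag{2}$$

Here $r$ is the predictive probability that the next observation does not exceed the current maximum.

*Analysis:* The GPI is equivalent to a mechanical system in which $\log t$ is time.

**Theorem 1.** *For every $N\ge1$, Eq. (2) is a bijection between the exact GPI priors and the solutions of*

$$D\log r=1-s,\qquad D\log s=\frac r{1-r}-N \tag{3}$$

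*with $0<r<1$ and $s>0$. The quantity*

$$\mathcal H=s-\log s-N\log r-\log(1-r)$$

*is conserved, and the prior has density*

$$w(L)=\frac{e^{-\mathcal H}}{L}\,\frac{r(L)}{[1-r(L)]^2}. \tag{4}$$

*The equilibrium $(r,s)=(N/n,1)$ gives the prior of Ref. [1]. Every other initial condition gives a prior for which $Lw(L)$ is a nonconstant periodic function of $\log L$.*

The solutions thus have an energy and a phase. Small oscillations have angular frequency $\sqrt{N(N+1)}$, so their period is on the scale of the posterior width. The ratio of the largest to the smallest value of $Lw(L)$ diverges with the energy.

To measure the effect on prediction, let

$$G(L)=\mathbb E_L\big[\log q(X_n|L)-\log (Z_n/Z_N)\big]$$

be the expected predictive information loss.

**Corollary 1.** *Fix any $N\ge1$.*

1. *For any dataset and any $(r_0,s_0)\in(0,1)\times(0,\infty)$, exactly one exact GPI prior has $r(t)=r_0$ and $s(t)=s_0$. The evidence can therefore take any value between $0$ and the maximum likelihood $t^{-N}$, end points excluded.*
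2. *Averaged over a period of $\log L$, every exact GPI prior satisfies*
$$\langle G\rangle\ge\log(1+1/N),\qquad \langle G\rangle\ge\frac{\mathcal H-\mathcal H_{\min}}{2N}.$$
*The first bound is an equality only for the prior of Ref. [1].*

The first part shows that the GPI places no restriction on the predicted probability of a new record. The second shows that a GPI prior chosen before seeing any data can predict arbitrarily badly. Increasing $N$ removes neither effect. The proofs are in Appendix A.

### B. The exponential model

*Model:* Let $q(x|\lambda)=\lambda e^{-\lambda x}$ and $t=\sum_i x_i$, so that

$$Z_M(t)=\int\lambda^Me^{-\lambda t}\,w(d\lambda).$$

Using the posterior after $N$ observations, define

$$y=t\,\mathbb E[\lambda|t],\qquad s=t\,\frac{\operatorname{Var}(\lambda|t)}{\mathbb E[\lambda|t]}.$$

*Analysis:* The scaled posterior mean and Fano factor behave as prey and predator.

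**Theorem 2.** *For every $N\ge1$, the exact GPI priors are the unit point masses together with the priors whose evidence is*

$$Z_N(t)=(y/t)^Ne^{-y-s} \tag{5}$$

*for a positive solution of the Lotka–Volterra equations*

$$Dy=y(1-s),\qquad Ds=s(y-N). \tag{6}$$

*Priors of the second kind are log-periodic. The prior of Ref. [1] is the one at which the conserved energy*

$$E=\Big(y-N-N\log\frac yN\Big)+(s-1-\log s)$$

*vanishes. Let $\mathcal E_N$ be the set of energies for which Eq. (5) is the evidence of a positive prior. There are numbers $0<E_N^-\le E_N^+\le48$ such that*

$$[0,E_N^-]\subset\mathcal E_N\subset[0,E_N^+],\qquad E_N^\pm=e^{-(\pi+o(1))\sqrt N}\quad(N\to\infty). \tag{7}$$

Let $Z_N^0$ be the evidence at $E=0$. By Eq. (5),

$$\log(Z_N/Z_N^0)=-\Big(y-N-N\log\frac yN\Big)-(s-1).$$

The maximum modulus of this expression on a cycle is $\sqrt{2E}\,(1+o(1))$ as $E\to0$. Hence the largest change in log-evidence, over all datasets and all exact GPI priors other than point masses, is

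$$\exp\big[-(\pi/2+o(1))\sqrt N\big].$$

The ambiguity is present at every sample size but is invisible to every order of an expansion in $1/N$.

The constant has a simple origin. A Laplace transform is analytic for $\operatorname{Re}t>0$, which is a strip of half-width $\pi/2$ in $\log t$. Only a very small cycle of frequency $\sqrt N$ can be continued across that strip. The proof is in Appendix B.

### C. General location families

*Model:* Let $q(x|\theta)=f(x-\theta)$ on the real line, and let $\xi=(\xi_1,\dots,\xi_M)$ be a sample from $f$. The flat prior has evidence and posterior

$$\zeta_M(\xi)=\int\prod_i f(\xi_i-u)\,du,\qquad \pi_M(u|\xi)=\frac{\prod_i f(\xi_i-u)}{\zeta_M(\xi)}.$$

Assume that $\log\zeta_M$ is integrable for $M=N,n$. Then exactly one constant density $c_N$ is an exact GPI prior. Define

$$\phi_M(\eta)=\int e^{i\eta u}\pi_M(u|\xi)\,du,\qquad \rho_M(\eta)=\mathbb E|\phi_M(\eta)|^2.$$

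*Analysis:* A small ripple $e^{i\eta\theta}$ in the prior changes the entropy by $n\rho_N(\eta)-N\rho_n(\eta)$ times the ripple. This response equals one at $\eta=0$. If it becomes negative at high frequency, then some intermediate ripple costs nothing to first order. The next theorem passes from this observation to exact solutions.

**Theorem 3.** *Suppose that*

- **(A)** $\displaystyle\limsup_{\eta\to\infty}\rho_N(\eta)/\rho_n(\eta)<N/n$, *and*
- **(B)** *there are constants $C,\beta,p\ge0$ such that, for all real $\eta$ and $M=N,n$,*
$$1\le Ce^{\beta|\eta|}\rho_n(\eta)^{1/2},\qquad |\phi_M(\eta)|\le C(1+|\eta|)^p\rho_n(\eta)^{1/2}\quad\text{almost surely.}$$

*Then there is a sequence of exact GPI priors that are positive, real-analytic, periodic and nonconstant, and that converge uniformly to $c_N$. In particular, infinitely many are inequivalent under translation.*

Write $\hat f(\eta)=\mathbb Ee^{i\eta\xi_1}$.

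**Corollary 2.** *The conclusion of Theorem 3 holds at every $N\ge1$ in both of the following cases.*

1. *The Gamma model with any known shape $\alpha>0$, in logarithmic variables. This includes the normal model with known mean and unknown variance.*
2. *Any bounded density $f$ that is positive almost everywhere on a bounded interval and zero outside it, and for which there are $c,C,\ell,p>0$ such that, for all large $\eta$,*
$$|\hat f(\eta)|\le C\eta^{-p},\qquad\int_0^\ell|\hat f(\eta+\tau)|^2\,d\tau\ge c\,\eta^{-2p}. \tag{8}$$

Condition (8) holds if $f$ has finitely many pieces, each smooth up to its end points, but is not $C^\infty$ on the whole line. Indeed, integration by parts then gives $\hat f=\eta^{-p}(P(\eta)+o(1))$ with $P$ a nonzero finite sum of oscillating exponentials. Examples are the rectangular, triangular, Epanechnikov and truncated normal densities. The proofs are in Appendices C and D.

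### D. The normal mean

*Model:* For a standard normal density, $|\phi_M|^2=\rho_M=e^{-\eta^2/M}$. All the hypotheses of Theorem 3 hold except the exponential lower bound in (B).

*Analysis:* That bound cannot be omitted, because every periodic exact GPI prior of this model is flat.

To see this, let $P_v$ denote convolution with the centered normal law of variance $v$, and put $g_M=P_{1/M}w$. The GPI says that $nP_{1/N}\log g_N-NP_{1/n}\log g_n$ is constant. Since $P_{1/n}$ is injective on periodic functions,

$$N\log g_n=nP_{1/N-1/n}\log g_N+\text{const}.$$

The right side extends to an entire function, so the entire function $g_n$ has no zeros. Also $|g_n(a+ib)|\le e^{nb^2/2}g_n(a)$. By Hadamard's factorization theorem, $\log g_n$ is a polynomial of degree at most two. It is periodic, hence constant, and therefore $w$ is flat.

## IV. Discussion

### A. Model selection

The priors tabulated in Ref. [1] for the uniform, exponential and Gamma models are solutions of the GPI. Their symmetry, however, is an additional assumption.

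In the exponential model, once point masses are excluded, that assumption has almost no effect on the evidence at large $N$. In the uniform model it is essential. For any dataset, another exact GPI prior makes the evidence for the uniform model as small as desired. This applies to the five-model comparison of Ref. [1].

Corollary 1 also gives a remedy for this model. Among its exact GPI priors, the symmetric one uniquely minimizes $\sup_L G(L)$.

### B. The recursive algorithm

Ref. [1] proposes the iteration $w\mapsto we^{-\overline S}$ and advises stopping early, pointing to boundaries and singularities as sources of instability. Neither is needed for instability to occur.

Linearized at $c_N$, the iteration multiplies a ripple of frequency $\eta$ by $1-(n\rho_N-N\rho_n)$. Under (A), this factor exceeds one for all large $\eta$. The symmetric prior is therefore linearly unstable in every model of Corollary 2, and also for the normal mean.

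### C. Comparison with existing approaches

Priors that maximize mutual information can be discrete at finite sample size [3,4]. Their optimality condition is an equality on the support and an inequality elsewhere. The oscillating priors found here have full support and satisfy an equality everywhere.

Fong and Holmes [5] relate the evidence to cross-validation summed over all training-set sizes, an identity valid for every proper prior. The GPI instead compares the evidence with prediction at a single size, which is why it constrains the prior. The minimax optimality of the invariant prior for location and scale prediction is due to Liang and Barron [6]. It is consistent with the first bound in Corollary 1.

Several tools in the proofs are classical:

- Averaging over cycles goes back to Volterra [7].
- Resampling along a translation orbit underlies Pitman's estimator [8].
- Kagan, Yu, Barron and Madiman [9] applied Hoeffding's decomposition [10] to such estimators. Appendix D adapts that idea to Fourier modes.
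- Appendix C uses Lyapunov–Schmidt reduction and an elementary case of the homotopy invariance of critical groups [11].
- The zero-free argument of Sec. III D follows the pattern of Cramér's decomposition theorem [12].

### D. Conclusion

A vanishing Gibbs entropy does not in general determine a prior, even in one-parameter models with an exact symmetry. The ambiguity is unbounded for the uniform end point. Point masses aside, it is exponentially small in $\sqrt N$ for the exponential rate.

We have not shown that $\mathcal E_N$ is an interval, and Theorem 3 does not estimate how the ambiguity varies with $N$. Models with several parameters, including the normal model with unknown mean and variance, are not covered.

## Appendix A: The uniform model

### 1. Necessity

Integrability and monotonicity give $0<Z_M(t)<\infty$ for every $t>0$ and $M=N,n$. In particular, $w$ has mass strictly above every $t$, so $0<r<1$.

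The maximum of $M$ observations has density $Mt^{M-1}L^{-M}$ on $[0,L]$. Thus $\overline S\equiv0$ reads

$$L\int_0^Lt^{N-1}\log Z_N\,dt=\int_0^Lt^N\log Z_n\,dt.$$

Differentiation gives the equivalent equation

$$t^N\log(r/t)=\int_0^tu^{N-1}\log Z_N(u)\,du. \tag{A1}$$

This holds almost everywhere, and then everywhere by left continuity. Hence $r$ is locally absolutely continuous.

As measures, $t\,dZ_n=dZ_N$. Substituting $Z_n=rZ_N/t$ gives

$$(1-r)\,dZ_N=Z_N\,(dr-r\,dt/t). \tag{A2}$$

So $Z_N$ is locally absolutely continuous too.

Applying $D$ to Eq. (A1) and using Eq. (2) gives $D\log r=1-s$. With $y=r/(1-r)$, Eq. (A2) becomes $D\log Z_N=-ys$. In particular $s\ge0$. Differentiating $s=N\log(r/t)-\log Z_N$ now gives $Ds=s(y-N)$.

If $s$ vanished at one point, it would vanish everywhere. Then $r$ would be proportional to $t$, contradicting $r<1$. Thus $s>0$ and Eq. (3) holds.

### 2. Sufficiency

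Eq. (3) conserves $\mathcal H$, because

$$D\mathcal H=(s-1)(y-N)+(y-N)(1-s)=0.$$

In the coordinates $(\log r,\log s)$, the function $\mathcal H$ is strictly convex with compact sublevel sets. Its minimum is at the only equilibrium. Every other orbit is therefore a closed curve, and the solution is periodic in $\log t$.

Given a solution, set $Z=(r/t)^Ne^{-s}$ and $\tilde Z=rZ/t$. Eq. (3) gives

$$DZ=-ysZ,\qquad D\tilde Z=DZ/t.$$

Both functions vanish at infinity. They are therefore the evidences $Z_N$ and $Z_n$ of the positive density $w(L)=-L^NZ'(L)$, which is Eq. (4). Their logarithms are $O(1+|\log t|)$, so they are integrable.

Finally, $D[t^N\log(r/t)]=t^N\log Z$. Integrating from zero gives Eq. (A1).

At equilibrium, Eq. (4) is $w=(N/L)\,e^{-1}(1+1/N)^{-N}$, as in Ref. [1]. This proves Theorem 1. Existence and uniqueness for Eq. (3) give part 1 of Corollary 1.

### 3. Predictive loss

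The GPI implies $\mathbb E_L\log(Z_n/Z_N)=N^{-1}\mathbb E_L\log Z_N$. Since $\mathbb E_L\log t=\log L-1/N$,

$$G(L)=\mathbb E_L\big[(s-1)/N-\log r\big].$$

Averaging Eq. (3) gives $\langle s\rangle=1$ and $\langle y\rangle=N$. The law of $\log(t/L)$ does not depend on $L$, so

$$\langle G\rangle=\langle-\log r\rangle=\langle\log(1+1/y)\rangle\ge\log(1+1/N).$$

The last step is Jensen's inequality, and it is strict unless $y$ is constant.

Integration by parts over a period gives

$$\langle(s-1)\log s\rangle=\langle(y-N)\log r\rangle\le N\langle G\rangle.$$

Jensen's inequality also gives $\langle s\log s\rangle\ge0$ and $\langle\log(1+y)\rangle\le\log n$. Averaging $\mathcal H$ therefore yields

$$\mathcal H\le1+\log n+2N\langle G\rangle.$$

Since $\mathcal H_{\min}\ge1+\log n$, part 2 follows. ∎

## Appendix B: The exponential model

### 1. Reduction to the Lotka–Volterra equations

The sum of $M$ observations has a Gamma law. In terms of the Laplace transform $\mathcal L$, the GPI is

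$$n\,\mathcal L[t^{N-1}\log Z_N](\lambda)=\lambda\,\mathcal L[t^N\log Z_n](\lambda)\qquad\text{for all }\lambda>0.$$

By uniqueness of Laplace transforms, this is equivalent to $t^N\log Z_n=n\int_0^tu^{N-1}\log Z_N\,du$. Hence

$$N\log Z_n+D\log Z_n=n\log Z_N. \tag{B1}$$

For any prior,

$$Z_n=yZ_N/t,\qquad D\log Z_N=-y,\qquad D\log Z_n=-(y+s).$$

These identities give $Dy=y(1-s)$ and turn Eq. (B1) into Eq. (5). Differentiating Eq. (5) gives $Ds=s(y-N)$.

If $s$ vanishes anywhere, the prior is a point mass. Eq. (5) makes its mass one, and such a prior does satisfy the GPI. Otherwise $(y,s)$ lies on a level set of $E$ and is periodic in $\log t$. Uniqueness of Laplace transforms then makes $w$ log-periodic.

Conversely, suppose that Eq. (5), for a positive solution of Eq. (6), is the evidence of a prior. Direct differentiation recovers the three identities above, and hence Eq. (B1). The logarithms are $O(1+|\log t|)$, so Eq. (B1) can be integrated from zero to recover the GPI. Rescaling $t$ shows that realizability by a prior depends only on $E$.

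We will use the variables

$$\tau=\log t,\qquad\nu=N^{-1/2},\qquad u=\nu^{-1}\log(y/N),\qquad v=\log s.$$

In the time $\sqrt N\,\tau$, the equations and energy become

$$\dot u=1-e^v,\qquad\dot v=\frac{e^{\nu u}-1}{\nu},\qquad E=\frac{e^{\nu u}-1-\nu u}{\nu^2}+e^v-1-v. \tag{B2}$$

The set $E\le48$ is bounded uniformly for $0<\nu\le1$. On this set the angular velocity,

$$\frac{u(e^{\nu u}-1)/\nu+v(e^v-1)}{u^2+v^2},$$

is bounded below by a positive constant, and it tends to one as $E\to0$. Both statements are uniform in $\nu$. The angular frequency $k$ of a cycle, measured in $\tau$, therefore satisfies

$$k\ge c\sqrt N\quad(E\le48),\qquad k/\sqrt N\to1\quad(E\to0),\tag{B3}$$

uniformly in $N$.

Finally, put $\psi(\tau)=\log(t^NZ_N)=N\log y-y-s$. This function is periodic and satisfies $\psi'=N-y$. Denote its equilibrium value by $\psi^0$.

### 2. Upper bound on the energy

*The evidence has no complex zeros.* Both evidences are holomorphic for $\operatorname{Re}t>0$. Differentiating Eq. (B1) gives an identity between meromorphic functions on that half-plane:

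$$N\frac{Z_n'}{Z_n}+\Big(t\frac{Z_n'}{Z_n}\Big)'=n\frac{Z_N'}{Z_N}.$$

A zero of $Z_n$ would give a double pole in the middle term that no other term can cancel. Thus $Z_n$ has no zeros. The left side is then holomorphic, so $Z_N$ has no zeros either.

*The energy is at most 48.* Positivity of the prior gives $|Z_N(z)|\le Z_N(\operatorname{Re}z)$. For real $t>0$, the function

$$g(z)=\log Z_N(t/2)-\log Z_N(z)$$

therefore has positive real part on $|z-t|<t/2$. Carathéodory's coefficient inequality gives $t^2|g''(t)|\le16g(t)$. Now $t^2|g''(t)|=ys$ and $g(t)\le y_{\max}\log2$, so

$$ys\le12\,y_{\max}.$$

Apply this at the point of the cycle where $y=(N+y_{\max})/2$ and $s\ge1$. There $s\le24$. By convexity, the $y$-dependent part of the energy is at most $E/2$ at this point. Hence $E/2\le s-1-\log s\le24$.

*The energy is exponentially small.* The function $\psi$ is holomorphic for $|\operatorname{Im}\tau|<\pi/2$. Write $\psi=\sum_j\psi_je^{ijk\tau}$. Fix $0<b<\pi/2$ and put $B=-\log\cos b$. The inequality $|Z_N(te^{ib})|\le Z_N(t\cos b)$ says that

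$$\psi(\tau-B)+NB-\operatorname{Re}\psi(\tau+ib)\ge0.$$

This nonnegative function has mean $NB$. For $j\ne0$, its Fourier coefficient is $\psi_j(e^{-ijkB}-\cosh jkb)$. A Fourier coefficient of a nonnegative function is bounded in modulus by the mean, so

$$|\psi_j|\le\frac{NB}{\cosh jkb-1}.$$

For $k\ge1$ it follows that $|y-N|=|\psi'|\le C_bNke^{-kb}$. Since $E\le(y_{\max}-N)^2/(2N)$,

$$E\le C_b'\,Nk^2e^{-2kb}.$$

The first part of Eq. (B3) now shows that $\sup\mathcal E_N\to0$. The second part then gives $k=(1+o(1))\sqrt N$ for all realizable cycles. Letting $b\uparrow\pi/2$, we obtain

$$\limsup_{N\to\infty}N^{-1/2}\log\sup\mathcal E_N\le-\pi.$$

### 3. Lower bound on the energy

Fix $\delta>0$ and put $b=\pi/2+\delta$. The linear part of the vector field in Eq. (B2) preserves the Hermitian norm on $\mathbb C^2$. In a complex ball about zero whose radius is independent of $N$, the field therefore has norm at most $(1+\delta)\|(u,v)\|$.

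A small real cycle satisfies $\|(u,v)\|\le C\sqrt E$. Integrate in the imaginary time direction and apply Gronwall's inequality. The solution extends holomorphically to $|\operatorname{Im}\tau|\le b$, with norm at most

$$\epsilon=C\sqrt E\,e^{(1+\delta)b\sqrt N},$$

provided that $\epsilon$ is below a constant depending only on $\delta$.

On this strip $|\psi-\psi^0|\le C'\epsilon$. Consequently,

$$e^{\psi-\psi^0}=1+\sum_{j\in\mathbb Z}b_je^{ijk\tau},\qquad|b_j|\le C''\epsilon\,e^{-|j|kb}.$$

We may assume $k\ge1/2$ by Eq. (B3). Define the real function

$$w(\lambda)=\frac{e^{\psi^0}}{\Gamma(N)\lambda}\Big[1+\sum_jb_j\frac{\Gamma(N)}{\Gamma(N-ijk)}\lambda^{-ijk}\Big].$$

The product formula

$$\frac{|\Gamma(N+i\eta)|^2}{\Gamma(N)^2}=\frac{\pi\eta}{\sinh\pi\eta}\prod_{l=1}^{N-1}\Big(1+\frac{\eta^2}{l^2}\Big)\ge e^{-\pi|\eta|}$$

bounds the sum in brackets by $C''\epsilon\sum_je^{-|j|\delta/2}$. Thus $w>0$ when $\epsilon$ is small enough. Termwise integration shows that its evidence is Eq. (5).

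For every $N$, all energies up to $c_\delta\exp[-2(1+\delta)(\pi/2+\delta)\sqrt N]$ are therefore realized. Since $\delta$ is arbitrary, Eq. (7) follows. ∎

## Appendix C: The bifurcation theorem

### 1. A resampling identity

Given $\xi$, draw $U\sim\pi_M(\cdot|\xi)$. The pair has density

$$\zeta_M(\xi)^{-1}\prod_if(\xi_i)f(\xi_i-u). \tag{C1}$$

This density is invariant under $(\xi,u)\mapsto(\xi-u\mathbf1,-u)$. Hence $\xi-U\mathbf1$ has the same law as $\xi$.

Say that $\Psi$ has *charge* $\eta$ if $\Psi(x+u\mathbf1)=e^{i\eta u}\Psi(x)$. Charges add under multiplication, and $\phi_M(\eta)$ has charge $\eta$. For bounded $\Psi$ of charge $\eta$, resampling gives

$$\mathbb E\Psi=\mathbb E\big[\Psi\,\overline{\phi_M(\eta)}\big],\qquad|\mathbb E\Psi|\le\rho_M(\eta)^{1/2}\|\Psi\|_2. \tag{C2}$$

In particular $\mathbb E\phi_M=\rho_M$. Taking $\Psi=\phi_N$ and $M=n$ shows that $\rho_N\le\rho_n$.

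Put $\mu=n\rho_N/\rho_n-N$. This function is bounded, continuous and even, with $\mu(0)=1$. By (A), there are $0<k_-<k_+$ and $\delta>0$ such that

$$\mu(k_-)>0,\qquad\mu(\eta)\le-\delta\quad\text{for }|\eta|\ge k_+.$$

Below, $k$ ranges over $[k_-,k_+]$, and all estimates are uniform in $k$.

### 2. Expansion of the entropy

Take $w=c(1+h)$, where $h(\theta)=\sum_{j\ne0}h_je^{ijk\theta}$ is real. For the data $\theta\mathbf1+\xi$, the evidence is $c\,\zeta_M(1+h^{(M)})$, with

$$h^{(M)}(\theta)=\sum_jh_j\phi_M(jk)e^{ijk\theta}.$$

Therefore $\overline S=\log(c/c_N)+R$, where

$$R=n\,\mathbb E\log(1+h^{(N)})-N\,\mathbb E\log(1+h^{(n)}).$$

It suffices to make the Fourier coefficients $R_j$ vanish for $j\ne0$. The constant $c$ then removes $R_0$.

Use the variables and norm

$$a_j=\rho_n(jk)^{1/2}h_j,\qquad\|a\|=\sum_{j\ne0}W_j|a_j|,\qquad W_j=(1+|j|)^pe^{(\beta k_++1)|j|},$$

with $a_{-j}=\overline{a_j}$. By (B), $\sum_je^{|j|}|h_j|\le C\|a\|$. Thus a small $a$ gives a positive real-analytic prior.

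Set $F_j=R_j/\rho_n(jk)^{1/2}$ and expand the logarithms. The linear term is $\mu(jk)a_j$. In degree $d\ge2$, each of the two logarithms contributes monomials $a_{j_1}\cdots a_{j_d}$ with $j_1+\dots+j_d=j$. Apart from a factor of modulus at most $n/d$, the coefficient is

$$\Gamma_{j_1\dots j_d}=\rho_n(jk)^{-1/2}\;\mathbb E\prod_{l=1}^d\frac{\phi_M(j_lk)}{\rho_n(j_lk)^{1/2}}.$$

The product has charge $jk$, so Eq. (C2) bounds $|\Gamma_{j_1\dots j_d}|$ by the $L^2$ norm of the product. Choose $l_*$ with $|j_{l_*}|$ largest. Estimate that factor in $L^2$, where its norm is at most one, and estimate the other factors in $L^\infty$ using (B). Since $1+|j|\le d(1+|j_{l_*}|)$, we obtain

$$W_j|\Gamma_{j_1\dots j_d}|\le d^pC_1^{d-1}\prod_lW_{j_l}.$$

It follows that

$$F_j=\mu(jk)a_j+Q_j(a,k),$$

where $Q$ is a convergent power series on a fixed ball about zero. It satisfies $\|Q\|=O(\|a\|^2)$, and its derivative in $a$ is $O(\|a\|)$. Each coefficient is continuous in $k$, so dominated convergence makes $Q$ jointly continuous.

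### 3. Reduction to finitely many modes

Choose an integer $J$ with $Jk_-\ge k_+$. For $|j|>J$, the equations $F_j=0$ take the form

$$a_j=-Q_j(a,k)/\mu(jk),\qquad|\mu(jk)|\ge\delta.$$

The contraction theorem solves them in terms of small $z=(a_1,\dots,a_J)\in\mathbb C^J$. The solution is $O(|z|^2)$, is real-analytic in $z$, and is jointly continuous in $(z,k)$.

The remaining equations form a gradient. Let $\Lambda(x)=(1+x)\log(1+x)-x$ and define

$$\Phi=n\,\mathbb E\langle\Lambda(h^{(N)})\rangle-N\,\mathbb E\langle\Lambda(h^{(n)})\rangle.$$

We have $\Lambda'(x)=\log(1+x)$, and the $j$th Fourier coefficient of $\log(1+h^{(M)})$ has charge $jk$. By Eq. (C2), the derivative of $\Phi$ in a direction $b$ is $\sum_{j\ne0}\overline{b_j}F_j$.

Substitute the solved high modes into $-\Phi$ and call the result $g_k(z)$. Its critical points solve all the equations $F_j=0$. Its gradient is jointly continuous in $(z,k)$, and

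$$g_k(z)=-\sum_{j=1}^J\mu(jk)|z_j|^2+O(|z|^3).$$

The origin is a local minimum for $k=k_+$, but it is not one for $k=k_-$.

### 4. Existence of nonzero critical points

Suppose that, in some small ball $|z|\le\epsilon$, the origin is the only critical point for every $k$. We show that the set $\mathcal K$ of values of $k$ for which it is a local minimum is both open and closed in $[k_-,k_+]$.

*The set is open.* A local minimum that is an isolated critical point is strict. Under a small perturbation of $k$, an interior local minimum persists. It must be the origin.

*The set is closed.* By compactness, $|\nabla g_k|\ge\gamma>0$ on the shell $\epsilon/2\le|z|\le\epsilon$ for all $k$. Choose a centered ball $\mathcal B$, of radius less than $\epsilon/2$, on which $g_k<\gamma\epsilon/2$ for all $k$.

Let $k\in\mathcal K$ and run gradient descent from a point of $\mathcal B$. Crossing the shell lowers $g_k$ by at least $\gamma\epsilon/2$. The trajectory therefore either reaches $g_k<0$ before leaving the large ball, or converges to the origin with $g_k\ge0$ throughout. These two alternatives define disjoint open subsets of $\mathcal B$, and the second contains the origin. By connectedness, the second alternative always holds.

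Thus $\mathcal K=\{k:g_k\ge0\text{ on }\mathcal B\}$, which is closed.

This contradicts $k_+\in\mathcal K$ and $k_-\notin\mathcal K$. There are therefore nonzero critical points arbitrarily close to the origin. For the corresponding priors, $h\to0$ uniformly and $c\to c_N$. ∎

## Appendix D: Verification of the hypotheses

### 1. Gamma models

Write $\xi_i=\log Y_i$, where the $Y_i$ are Gamma variables with shape $\alpha$ and unit rate. Direct integration gives

$$\log\zeta_M=\alpha\sum_i\xi_i-M\alpha\log\sum_iY_i+\text{const},\qquad
\phi_M(\eta)=\Big(\sum_iY_i\Big)^{i\eta}\,\frac{\Gamma(M\alpha-i\eta)}{\Gamma(M\alpha)}.$$

The first expression is integrable. The second has nonrandom modulus, so $|\phi_M|^2=\rho_M\le\rho_n$. By Stirling's formula,

$$\rho_M(\eta)\sim C_M|\eta|^{2M\alpha-1}e^{-\pi|\eta|}.$$

Thus $\rho_N/\rho_n\to0$, and (B) holds with $p=0$ and any $\beta>\pi/2$.

For the normal model with known mean, the squared deviations are sufficient and have Gamma laws with $\alpha=1/2$.

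### 2. Compactly supported densities: condition (B)

Normalize the supporting interval to $[0,1]$. For $M\ge2$, the function $\zeta_M$ is the density of the differences $\xi_i-\xi_1$. This density is bounded and has bounded support, so $\log\zeta_M$ is integrable. Also $\zeta_1=1$.

The function

$$\chi_\tau=e^{i(\eta+\tau)\xi_1-i\tau\xi_2}$$

has charge $\eta$. Eq. (C2) gives

$$\rho_n(\eta)\ge|\hat f(\eta+\tau)|^2|\hat f(\tau)|^2\qquad\text{for every }\tau.$$

Since $\hat f$ is entire, its zeros are isolated. Hence $\rho_n>0$ everywhere.

Remove from $[0,\ell]$ a neighborhood of the zeros of $\hat f$ with total length at most $c/(2C^2)$. On the remaining set, $|\hat f(\tau)|$ is bounded below. By Eq. (8), the integral of $|\hat f(\eta+\tau)|^2$ over that set is at least $c\eta^{-2p}/2$ for large $\eta$. Therefore

$$\rho_n(\eta)\ge c'(1+|\eta|)^{-2p}.$$

Together with $|\phi_M|\le1$, this proves (B).

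### 3. Compactly supported densities: condition (A)

Let $\Psi=\phi_n(\eta)/\rho_n(\eta)^{1/2}$, so that $\|\Psi\|_2=1$ and $\mathbb E\Psi=\rho_n^{1/2}$. Write its orthogonal Hoeffding decomposition as $\Psi=\sum_I\Psi_I$, indexed by the subsets of $\{1,\dots,n\}$. Put

$$\Delta^2=\sum_{|I|\ge2}\|\Psi_I\|_2^2.$$

Apply Eq. (C2) to $\phi_N$ computed without observation $i$. The Cauchy–Schwarz inequality gives

$$\rho_N/\rho_n\le\big\|\mathbb E[\Psi|\xi_{-i}]\big\|_2^2=\sum_{I\not\ni i}\|\Psi_I\|_2^2.$$

Summing over $i$ and subtracting $N$, we find

$$\mu\le\sum_I(1-|I|)\|\Psi_I\|_2^2\le\rho_n-\Delta^2.$$

The Riemann–Lebesgue lemma and dominated convergence give $\rho_n(\eta)\to0$. If (A) fails, then $\Delta\to0$ along a sequence $\eta\to\infty$. All limits below are along this sequence.

By permutation symmetry, there are functions $v=v_\eta$ such that

$$\Psi=\sum_ie^{i\eta\xi_i}v(\xi_i)+o(1)\quad\text{in }L^2,\qquad n\,\mathbb E|v(\xi_1)|^2\to1.$$

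Compare this approximation at $\xi$ and at $\xi-U\mathbf1$. Since $\Psi$ has charge $\eta$,

$$\mathbb E\Big|\sum_ie^{i\eta\xi_i}\big[v(\xi_i-U)-v(\xi_i)\big]\Big|^2\to0. \tag{D1}$$

Because $\zeta_n\le\|f\|_\infty^N$, the density (C1) dominates a constant multiple of $\prod_if(\xi_i)f(\xi_i-u)$. For fixed $u$, this measure makes the coordinates independent and identically distributed. For such variables, $\mathbb E|\sum_iV_i|^2\ge n\,\mathbb E|V_1|^2$. Eq. (D1) therefore implies

$$\iint f(x)f(x')\,\mathcal A(x-x')^N\,|v(x)-v(x')|^2\,dx\,dx'\to0,$$

where $\mathcal A(u)=\int f(x)f(x-u)\,dx$.

The function $\mathcal A$ is continuous and positive on $(-1,1)$. Restrict $x'$ to $[1/4,3/4]$, so that $|x-x'|\le3/4$. The last display then shows that $\operatorname{Var}v(\xi_1)\to0$. Hence, for constants $\kappa=\kappa_\eta$,

$$\Psi=\kappa\sum_ie^{i\eta\xi_i}+o(1)\quad\text{in }L^2,\qquad n|\kappa|^2\to1.$$

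Take the inner product with $\chi_\tau$, for fixed $\tau$. By Eq. (C2) and the Riemann–Lebesgue lemma,

$$\frac{\hat f(\eta+\tau)\hat f(-\tau)}{\rho_n(\eta)^{1/2}}=\overline\kappa\,|\hat f(\tau)|^2+o(1).$$

Dividing by the case $\tau=0$ gives $|\hat f(\eta+\tau)|/|\hat f(\eta)|\to|\hat f(\tau)|$ whenever $\hat f(\tau)\ne0$. The upper bound in Eq. (8) then yields

$$\limsup\eta^p|\hat f(\eta+\tau)|\le C|\hat f(\tau)|\qquad\text{for almost every }\tau.$$

Integrate the square over $[T,T+\ell]$, for any $T\ge0$. The reverse Fatou lemma and the lower bound in Eq. (8) give

$$c\le C^2\int_T^{T+\ell}|\hat f(\tau)|^2\,d\tau.$$

The right side tends to zero as $T\to\infty$. This contradiction proves (A). ∎
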